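\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tp}{top}

\begin{document}

\title{Robust Distributed Averaging under Link Attacks:\\
A Counterexample and a Generic Short-Horizon Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a zero-sum game of Khanafer, Touri, and Ba\c{s}ar in which an
adversary breaks links of an averaging network while a designer strengthens
links. Their main theorem asserts that optimal play is obtained by ranking
the links according to the current potential differences. That theorem is
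false, so it has no proof at full strength. Etesami refuted a static version;
we give a three-node counterexample in the original model for every horizon
and every kernel. We then give a short proof of a corrected theorem. Two
changes are needed: the ranking of the player who moves first must include a
threshold, and the horizon must lie below an explicit bound, which is
positive for almost every initial state. With these changes the strategies
are exactly optimal among all measurable controls, for both orders of play.
The proof uses one comparison identity in place of the Maximum Principle
(MP). Finally, we give a short-horizon condition for the existence of a
saddle-point equilibrium (SPE).
\end{abstract}

\section{Introduction}
In distributed averaging, each agent moves its value toward those of its
neighbors, and on a connected network all values approach the initial mean
\cite{SaberMurray}. The process has an electrical interpretation. Values are
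potentials, link weights are conductances, and disagreement decays at a rate
proportional to the dissipated power. It is natural to ask whether a jammer
who wants to preserve disagreement should always break the links that
dissipate the most.

Khanafer, Touri, and Ba\c{s}ar proposed this strategy in \cite{KTB12}. In
\cite{KTB} they added a network designer and considered both orders of play.
Their Theorems 1 and 2 rank the links by quantities that involve the costate
of the MP. Their Theorem 3, which we regard as the main theorem, states that
squared potential differences can be used instead. Khanafer and Ba\c{s}ar
\cite{KB} later argued for the same strategies directly from the cost, under
a dwell-time assumption. Optimal switching between general consensus
protocols is studied through the MP in \cite{RMB}.

The closest earlier work is by Etesami \cite[Appendix II]{Etesami}, who
pointed out that the optimality claim and its proofs are in error. His
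counterexample uses effective resistances and concerns a static version of
the problem, in which links are removed once, at time zero. The discovery
that the claim fails is therefore his. Our counterexample allows both players
to switch arbitrarily in continuous time, as in \cite{KTB}.

We thus do not prove the main theorem of \cite{KTB} as stated. We ask
instead: \emph{which part of it is true, and how simply can that part be
proved?} Our contributions are the following.
\begin{itemize}
\item We solve the game played at a single instant, for both orders of play,
by a ranking with one threshold (Theorems \ref{thm:maxmin} and
\ref{thm:minmax}). This corrects the first mover's rules in \cite{KTB}. The
threshold device is borrowed from \cite{BS,OT}.
\item We disprove \cite[Thm 3]{KTB} on a three-node path, for every horizon
and kernel (Theorem \ref{thm:false}).
\item We prove both assertions of that theorem, with the corrected rules, for
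almost every initial state and all horizons below an explicit state-dependent
bound (Theorem \ref{thm:main}). The proof needs no MP, no subdivision of
time, and no bound on the number of switches.
\item We give a gap condition under which the upper and lower values agree on
short horizons (Theorem \ref{thm:spe}).
\end{itemize}

Section \ref{sec:prob} states the model. Section \ref{sec:point} solves the
single-instant problems, and Section \ref{sec:impl} contains the
counterexample and the corrected theorem. Section \ref{sec:spe} treats saddle
points, and Section \ref{sec:concl} concludes. The two lemmas that we use are
proved in the Appendix.

\emph{Notation}: We write $|\cdot|$ for the Euclidean norm or the size of a
set, $\|\cdot\|$ for the spectral norm, and $r^+=\max(r,0)$. The indicator
vectors of a set of links $S$ and of a link $e$ are $\one_S$ and $\one_e$.
For a vector $d$ indexed by the links, $L(d)$ is the symmetric matrix with
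\[
y^TL(d)z=\sum_{e=\{i,j\}}d_e(y_i-y_j)(z_i-z_j).
\]
We put $w_e(x)=(x_i-x_j)^2$, so that $x^TL(d)x=d^Tw(x)$.

\section{Problem Description}\label{sec:prob}
Fix a connected simple graph with link set $\mE$, $|\mE|=m$, and weights
$a_e>0$. Fix also a budget $1\le\ell\le m$ and a number $b\ge0$. The actions
of the adversary form the set $\mU$ of vectors in $\{0,1\}^\mE$ with at most
$\ell$ nonzero entries. Those of the designer form the set $\mV$ of vectors
in $[0,b]^\mE$ with at most $\ell$ nonzero entries. Let
$\mV_0=\mV\cap\{0,b\}^\mE$. Two actions produce the conductances
\[
c_e(u,v)=(a_e+v_e)(1-u_e).
\]
A \emph{play} is a pair of measurable controls $u:[0,T]\to\mU$ and
$v:[0,T]\to\mV$. With $c(t)=c(u(t),v(t))$, its state and cost are given by
\begin{gather*}
\dot x=-L(c(t))x,\qquad x(0)=x_0,\\
J(u,v)=\int_0^Tk(t)\,|x(t)-\bar x|^2\,dt .
\end{gather*}
Here the kernel $k$ is positive and integrable, and every entry of $\bar x$
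is the mean of $x_0$. We also write $J(c)$ for the cost. Subtracting $\bar x$
from the state does not change the dynamics, so we assume $\bar x=0$ and
$x_0\ne0$. In examples we list $x_0$ before this subtraction.

The adversary leads in the max--min problem and the designer leads in the
min--max problem. The values are
\[
\underline V=\sup_{u(\cdot)}\inf_{v(\cdot)}J(u,v)\ \le\
\overline V=\inf_{v(\cdot)}\sup_{u(\cdot)}J(u,v).
\]
The costate of a play solves $\dot p=L(c(t))p-2kx$ with $p(T)=0$. For
$e=\{i,j\}$ let
\[
f_e=(p_j-p_i)(x_i-x_j),\qquad \nu_e=-w_e(x).
\]

\begin{remark}
\emph{(The Original Claim)} The first assertion of \cite[Thm 3]{KTB} is that
the rankings of \cite[Thms 1, 2]{KTB} give optimal strategies when $f$ is
replaced by $\nu$. The second is that it is optimal for each player to modify
$\ell$ links. For $\ell=1$, the first assertion tells the adversary to break
at time $t$ a link that maximizes
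\begin{equation}\label{eq:rule}
(a_e+b)\,w_e(x(t))\quad\text{or}\quad(a_e+v_e(t))\,w_e(x(t)),
\end{equation}
in the max--min or the min--max problem, respectively.
\end{remark}

\section{Adversary vs.\ Network Designer: The Pointwise Problems}
\label{sec:point}
For $q\in\mathbb R^\mE$, the \emph{pointwise game} has payoff
\[
P_q(u,v)=c(u,v)^Tq,
\]
which the adversary minimizes and the designer maximizes. The choice $q=w(x)$
gives the dissipated power. The choice $q=-f$ gives the problem posed by the
MP, because the Hamiltonian is $k|x|^2-P_{-f}(u,v)$.

For $z\in\mathbb R^\mE$ let $\tp(z)=\max_{|S|\le\ell}\sum_{e\in S}z_e$, and
call any maximizing $S$ a \emph{top set} of $z$. One top set consists of the
$\ell$ largest positive entries, or of all positive entries if there are
fewer. Both problems are solved by the identity of Lemma \ref{lem:top}:
\begin{equation}\label{eq:top}
\tp(z)=\min_{\theta\ge0}\Big\{\ell\theta+\sum_e(z_e-\theta)^+\Big\}.
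\end{equation}

\subsection{The Max--Min Problem}
Let $g_e(\theta)=a_eq_e+(bq_e-\theta)^+$, and let $\Theta_1$ consist of $0$
and the numbers $(bq_e)^+$.

\begin{theorem}\label{thm:maxmin}
In the pointwise game, a best reply to $u$ is $b\one_S$, where $S$ is any top
set of $((1-u_e)q_e)_e$. An optimal action for a leading adversary is to
break any top set of $g(\theta^\star)$, where $\theta^\star\in\Theta_1$
minimizes
\[
\ell\theta+\sum_eg_e(\theta)-\tp(g(\theta)).
\]
\end{theorem}
\begin{proof}
The designer's part of $P_q$ is $\sum_ev_e(1-u_e)q_e$, which gives the best
reply. By Lemma \ref{lem:top},
\[
\max_{v\in\mV}P_q(\one_U,v)
=\min_{\theta\in\Theta_1}\Big\{\ell\theta+\sum_{e\notin U}g_e(\theta)\Big\}.
\]
Minimize over $|U|\le\ell$ and exchange the two minima.
\end{proof}

\subsection{The Min--Max Problem}
Let $h_e(\theta)=\min((a_e+b)q_e,\theta)-\min(a_eq_e,\theta)$, and let
$\Theta_2$ consist of $0$ and the numbers $(a_eq_e)^+$ and $((a_e+b)q_e)^+$.

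\begin{theorem}\label{thm:minmax}
In the pointwise game, a best reply to $v$ is to break any top set of
$((a_e+v_e)q_e)_e$. An optimal action for a leading designer is $b\one_S$,
where $S$ is any top set of $h(\theta^\star)$ and $\theta^\star\in\Theta_2$
maximizes
\[
\sum_e\min(a_eq_e,\theta)+\tp(h(\theta))-\ell\theta .
\]
\end{theorem}
\begin{proof}
Breaking $e$ lowers $P_q$ by $(a_e+v_e)q_e$, which gives the best reply. By
\eqref{eq:top},
\[
\min_{u\in\mU}P_q(u,v)
=\max_{\theta\ge0}\Big\{\sum_e\min((a_e+v_e)q_e,\theta)-\ell\theta\Big\}.
\]
Each summand is monotone in $v_e$, so the designer may be restricted to
$\mV_0$. Lemma \ref{lem:top} then restricts $\theta$ to $\Theta_2$. Maximize
over $v=b\one_S$ and exchange the two maxima.
\end{proof}

\subsection{Complexity and Comparison with the Earlier Rules}\label{sec:star}
Each theorem sorts $m$ numbers for each of $O(m)$ thresholds. Either
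pointwise problem is thus solved in $O(m^2\log m)$ operations, whatever the
budget.

The followers' rules agree with \cite{KTB}, but the leaders' rules do not.
Take $\ell=b=1$ and a star with weights $a=(1,1,37)$. Give the center the
value $0$ and the leaves the values $5,4,1$, so that $q=w(x_0)=(25,16,1)$.
The payoffs are
\[
\begin{array}{c|cccc}
 &\multicolumn{4}{c}{\text{strengthened link}}\\
\text{broken link}&\text{none}&1&2&3\\ \hline
\text{none}&78&103&94&79\\
1&53&53&69&54\\
2&62&87&62&63\\
3&41&66&57&41
\end{array}
\]
The rule of \cite[Thm 1]{KTB} compares the numbers $(a_e+b)q_e=50,32,38$ and
breaks link 1. This concedes $69$, whereas breaking link 3 concedes $66$. The
algorithm of \cite[Thm 2]{KTB} strengthens link 1, the only link that can
overtake $a_3q_3=37$. This secures $53$, whereas strengthening link 2 secures
$57$.

\section{Implementing the Strategies without the Costate}\label{sec:impl}
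We now ask whether pointwise play with $q=w(x(t))$ is optimal for $J$. In
general it is not.

\subsection{A Counterexample}
\begin{theorem}\label{thm:false}
Let $\ell=1$. For every $T>0$, kernel $k$, and $b\ge0$, there are weights on
the three-node path and an initial state such that every play in which the
adversary follows either rule in \eqref{eq:rule} has
$J<\underline V\le\overline V$. Hence \cite[Thm 3]{KTB} fails for both orders
of play.
\end{theorem}
\begin{proof}
Choose $\epsilon>0$ so small that
\[
\Delta:=\frac12\int_0^Tk(t)\,(1-e^{-4t}-\epsilon^2)\,dt>0 .
\]
Take $x_0=(-\epsilon,0,1)$, $a_{23}=1$, and $a_{12}>(1+b)/\epsilon^2$.

Both rules break $\{1,2\}$ as long as $a_{12}w_{12}>(1+b)w_{23}$, which holds
at $t=0$. During this time $x_1=-\epsilon$ and $0\le x_2\le x_3\le1$, so
\[
a_{12}w_{12}\ge a_{12}\epsilon^2>1+b\ge(1+b)w_{23}.
\]
By continuity there is no first time at which the inequality fails. Thus
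$\{1,2\}$ is broken throughout, and $w_{23}(x(t))\le e^{-4t}$ whatever the
designer does.

When a single link $e$ is active, the sum of its endpoint values is constant,
so $|x-\bar x|^2$ changes by half the change in $w_e$. The rules therefore
give
\[
|x(t)-\bar x|^2\le|x_0-\bar x|^2-\tfrac12(1-e^{-4t}).
\]
If the adversary instead breaks $\{2,3\}$ throughout, then
\[
|x(t)-\bar x|^2\ge|x_0-\bar x|^2-\tfrac12\epsilon^2
\]
against every control of the designer. Integrating against $k$ shows that the
rules give $J\le\underline V-\Delta$.
\end{proof}

For example, with $k\equiv1$ and $T=b=1$ one can take $\epsilon=1/2$ and
$a_{12}=9$. Both controls of the adversary are constant, so the dwell time of
\cite{KB} does not help. Nor do the corrected rules of Section
\ref{sec:point}, since along the first trajectory breaking $\{1,2\}$ is the
unique way to minimize power.

\subsection{The Corrected Theorem}
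Let $\mC=\{c(u,v):u\in\mU,\ v\in\mV_0\}$, a finite set, and define
\begin{gather*}
\lambda=\|L(a+b\one_\mE)\|,\\
\delta(x_0)=\min_{c\ne c'\in\mC}
\frac{|x_0^TL(c'-c)x_0|}{\|L(c'-c)\|\,|x_0|^2}.
\end{gather*}
Each $L(c'-c)$ here is a nonzero symmetric matrix. Hence $\delta(x_0)>0$
outside a finite union of quadrics, which has measure zero.

\begin{assumption}\label{ass}
The horizon satisfies $2\lambda T<\delta(x_0)$.
\end{assumption}

For $c,c'\in\mathbb R^\mE$, write $c\prec c'$ if
\begin{equation}\label{eq:order}
x_0^TL(c'-c)x_0>2\lambda T\,\|L(c'-c)\|\,|x_0|^2,
\end{equation}
and write $c\preceq c'$ if $c\prec c'$ or $c=c'$. By the triangle inequality,
the vectors $d\succeq0$ form a convex cone, so $\preceq$ is transitive. The
only fact needed about the cost is Lemma \ref{lem:cmp}(ii): for two plays,
\begin{equation}\label{eq:mono}
c(t)\preceq c'(t)\text{ for all }t\quad\Longrightarrow\quad J(c)\ge J(c'),
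\end{equation}
with strict inequality unless $c=c'$ almost everywhere.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following hold for every kernel and both
orders of play.
\begin{itemize}
\item[(a)] Along every play and for every $t<T$, the choices $q=-f(t)$,
$q=-\nu(t)$, and $q=w(x_0)$ give the same strict ordering of $\mC$ by $c^Tq$.
The three pointwise games therefore have the same solutions in
$\mU\times\mV_0$.
\item[(b)] Any such solution $(u^\star,v^\star)$, held constant, is optimal
for $J$ among all measurable controls. It can be chosen so that the adversary
breaks exactly $\ell$ links and the designer adds $b$ to exactly $\ell$
links.
\item[(c)] A leader's control with values in $\mU$ or $\mV_0$ is optimal only
if it is pointwise optimal at almost every time. Moreover,
$\underline V=\overline V$ if and only if the two pointwise values for
$q=w(x_0)$ are equal.
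\end{itemize}
\end{theorem}
\begin{proof}
Assumption \ref{ass} says that $\prec$ orders $\mC$ totally, in the order of
$c^Tw(x_0)$. Lemma \ref{lem:cmp}(i) then gives the first claim of (a). The
second follows because Theorems \ref{thm:maxmin} and \ref{thm:minmax} let the
designer be restricted to $\mV_0$.

Comparing $c(\one_e,0)$ with $c(0,0)$ shows that $\one_e\succ0$ for every
link $e$. Hence every nonnegative vector is $\succeq0$. For $v\in\mV$, let
$\hat v\in\mV_0$ be obtained by raising the nonzero entries of $v$ to $b$.
Then $c(u,v)\preceq c(u,\hat v)$. Put $c^\star=c(u^\star,v^\star)$, and fix
pointwise best replies $R:\mU\to\mV_0$ and $Q:\mV_0\to\mU$ for $q=w(x_0)$.

In the max--min problem, all actions $u$ and $v$ satisfy
\[
c(u^\star,v)\preceq c(u^\star,\hat v)\preceq c^\star\preceq c(u,R(u)).
\]
Applying this at each time, \eqref{eq:mono} gives, for all controls,
\[
J(u^\star,v)\ge J(c^\star)\ge J(u,R(u)).
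\]
In the min--max problem we have instead
\[
c(Q(\hat v),v)\preceq c(Q(\hat v),\hat v)\preceq c^\star\preceq c(u,v^\star),
\]
and hence
\[
J(Q(\hat v),v)\ge J(c^\star)\ge J(u,v^\star).
\]
The replies $R(u(t))$ and $Q(\hat v(t))$ are measurable. In each problem the
leader's constant control thus guarantees $J(c^\star)$, and no control
guarantees a better cost. This proves optimality. Since $q=w(x_0)\ge0$, all
the vectors ranked in Theorems \ref{thm:maxmin} and \ref{thm:minmax} are
nonnegative, so they have top sets of size exactly $\ell$. This completes
(b).

If the leader's action is not pointwise optimal, then
$c^\star\prec c(u,R(u))$ or $c(Q(v),v)\prec c^\star$, respectively. The first
claim of (c) follows from strictness in \eqref{eq:mono}. So does the second,
because the vectors $c^\star$ of the two problems lie in $\mC$ and are either
equal or strictly ordered.
\end{proof}

\begin{remark}
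\emph{(The Earlier Rankings)} Part (a) covers the comparisons between links
made in \cite{KTB}. Indeed, for $e\ne e'$ and $\beta,\beta'\in\{0,b\}$,
\begin{multline*}
c(\one_{e'},\beta\one_e)-c(\one_e,\beta'\one_{e'})\\
=(a_e+\beta)\one_e-(a_{e'}+\beta')\one_{e'},
\end{multline*}
and $c(0,b\one_e)-c(0,b\one_{e'})=b(\one_e-\one_{e'})$. In the star of
Section \ref{sec:star}, distinct conductance vectors have distinct payoffs,
so $\delta(x_0)>0$. By (a) and (c), the leaders' rules of
\cite[Thms 1, 2]{KTB} are not optimal there on any sufficiently short
horizon, whether they use $f$ or $\nu$.
\end{remark}

\begin{remark}
\emph{(Length of the Horizon)} The linear dependence of the horizon on
$\delta(x_0)$ cannot be improved in general. On the path of Theorem
\ref{thm:false}, take $b=0$, $k\equiv1$, $a_{12}=2$, and $2\epsilon^2=1+\eta$
with $\eta>0$ small. Then $\delta(x_0)$ is of order $\eta$, and pointwise
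play breaks $\{1,2\}$ throughout. Breaking $\{2,3\}$ instead increases $J$ by
\begin{multline*}
\int_0^T\Big[\frac{1-e^{-4t}}2-\frac{(1+\eta)(1-e^{-8t})}4\Big]dt\\
=-\eta T^2+\tfrac43T^3+O(\eta T^3+T^4),
\end{multline*}
which is already positive at $T=\eta$.
\end{remark}

\section{A Short-Horizon Condition for an SPE}\label{sec:spe}
An SPE is a pair of controls each of which is a best reply to the other. The
idea of \cite[Thm 4]{KTB} is that the order of play should not matter if the
designer cannot change the adversary's ranking. On short horizons this
follows from \eqref{eq:mono}. For a set $U^\star$ of $\ell$ links, let
\[
\sigma=\min_{e\in U^\star}a_ew_e(x_0)-\max_{e\notin U^\star}(a_e+b)w_e(x_0),
\]
where an empty maximum is $0$.

\begin{theorem}\label{thm:spe}
If $2\lambda^2T|x_0|^2<\sigma$, then breaking $U^\star$ throughout is a best
reply to every control of the designer, and $\underline V=\overline V$. If
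Assumption \ref{ass} also holds, there is an SPE in constant controls.
\end{theorem}
\begin{proof}
Let $|U|\le\ell$, $U\ne U^\star$, and $v\in\mV$. Put
$d=c(\one_U,v)-c(\one_{U^\star},v)$. The set $U^\star\setminus U$ is nonempty
and at least as large as $U\setminus U^\star$, so $d^Tw(x_0)\ge\sigma$. Also
$\|L(d)\|\le\lambda$, because $L(d)$ is a difference of two positive
semidefinite matrices of norm at most $\lambda$. Hence $d\succ0$, and
\eqref{eq:mono} gives the first claim. It follows that
\[
\overline V=\inf_{v(\cdot)}J(\one_{U^\star},v)\le\underline V\le\overline V .
\]
Under Assumption \ref{ass}, Theorem \ref{thm:main} gives each player a
constant control that guarantees this common value. These two controls form
an SPE.
\end{proof}

\begin{remark}
\emph{(Diverse Weights)} The constant $\gamma$ in \cite[Thm 4]{KTB} is
defined through a positive lower bound for $|f_e|$ on $[0,T]$. No such bound
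exists, since $p(T)=0$. Suppose instead that
$0<w_e(x_0)\le\gamma w_{e'}(x_0)$ for all $e,e'$. If the weights are distinct
and $b<(a_{e'}-\gamma a_e)/\gamma$ whenever $a_{e'}>a_e$, then the $\ell$
heaviest links have $\sigma>0$, and Theorem \ref{thm:spe} applies for small
$T$. With this $\gamma$, the condition $b\le\min|\gamma a_e-a_{e'}|$ of
\cite{KTB} is not enough. A two-link path with $a=(1,10)$, $w(x_0)=(4,1)$,
$\ell=1$, $\gamma=5$, and $b=3$ satisfies it and has $\delta(x_0)>0$. Its
pointwise values are $13$ and $10$, so $\underline V<\overline V$ for small
$T$ by Theorem \ref{thm:main}(c).
\end{remark}

\section{Conclusion}\label{sec:concl}
Ranking links by their current potential differences is not optimal in
general, even on three nodes. Once a threshold is added to the leader's
ranking, it is exactly optimal whenever $T<\delta(x_0)/(2\lambda)$, and both
players can then use their full budgets. We have not determined the optimal
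strategies on longer horizons or when $\delta(x_0)=0$, nor whether using the
full budget remains optimal in those cases.

\appendix
The first lemma is the identity underlying \cite{BS,OT}. The second rests on
the classical variation-of-constants argument. Neither uses Assumption
\ref{ass}.

\begin{lemma}\label{lem:top}
Identity \eqref{eq:top} holds for every $z\in\mathbb R^\mE$, and the minimum
is attained at $0$ or at a positive entry of $z$.
\end{lemma}
\begin{proof}
If $|S|\le\ell$ and $\theta\ge0$, then
$\sum_{e\in S}z_e\le\ell\theta+\sum_e(z_e-\theta)^+$. If the $\ell$-th
largest entry of $z$ is positive, equality holds when $\theta$ is that entry
and $S$ indexes the $\ell$ largest entries. Otherwise it holds when
$\theta=0$ and $S$ indexes the positive entries.
\end{proof}

\begin{lemma}\label{lem:cmp}
Let $\prec$ be defined by \eqref{eq:order}.
\begin{itemize}
\item[(i)] If $d\succ0$, then $d^T\nu(t)<0$ and $d^Tf(t)<0$ along every play,
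for all $t<T$.
\item[(ii)] If two plays satisfy $c(t)\preceq c'(t)$ for all $t$, then
$J(c)\ge J(c')$. The inequality is strict unless $c=c'$ almost everywhere.
\end{itemize}
\end{lemma}
\begin{proof}
Consider any two plays, with conductances $c,c'$ and states $x,y$. For
$0\le t\le s\le T$, let $\Phi(s,t)$ be the transition matrix of the first
play, and let $G=G(s,t)=\Phi(s,t)^T\Phi(s,t)$.

Every $L(c(u,v))$ is positive semidefinite with norm at most $\lambda$. Hence
$\|\Phi\|\le1$ and $|y(t)|\le|x_0|$. Integrating the dynamics gives
$\|\Phi(s,t)-I\|\le\lambda(s-t)$ and $|y(t)-x_0|\le\lambda t|x_0|$. In
particular $\|G-I\|\le2\lambda(s-t)$. For $D=L(d)$ and $y=y(t)$,
\begin{multline*}
y^TGDy-x_0^TDx_0=y^T(G-I)Dy\\
+(y-x_0)^TDy+x_0^TD(y-x_0).
\end{multline*}
The right side has absolute value at most $2\lambda s\|D\||x_0|^2$. By
\eqref{eq:order},
\begin{equation}\label{eq:key}
d\succ0\quad\Longrightarrow\quad y(t)^TG(s,t)L(d)\,y(t)>0 .
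\end{equation}

(i) Take the two plays equal. The case $s=t$ of \eqref{eq:key} is
$-d^T\nu(t)>0$. The costate is $p(t)=2\int_t^Tk(s)G(s,t)x(t)\,ds$, so
integrating \eqref{eq:key} gives $-d^Tf(t)=p(t)^TL(d)x(t)>0$.

(ii) Since $\partial_t\Phi(s,t)=\Phi(s,t)L(c(t))$ almost everywhere, the
absolutely continuous function $t\mapsto|\Phi(s,t)y(t)|^2$ has derivative
$-2y^TGL(c'-c)y$. Its values at $t=0$ and $t=s$ are $|x(s)|^2$ and
$|y(s)|^2$. Therefore
\begin{multline*}
|x(s)|^2-|y(s)|^2\\
=2\int_0^sy(t)^TG(s,t)L\big(c'(t)-c(t)\big)y(t)\,dt .
\end{multline*}
By \eqref{eq:key}, the integrand is positive where $c(t)\ne c'(t)$, and it is
zero elsewhere. Multiply by $k(s)>0$ and integrate over $[0,T]$.
\end{proof}

\end{document}
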